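\documentclass[aip,preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}

\begin{document}

\title{Sharp phase conditions for directed adaptive networks with scalar coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A phase-locked state of the undirected adaptive Kuramoto model is linearly stable, for all parameters and every network size, if neighboring phases differ by less than $\pi/4$. We ask what replaces this angle when the two directions of an edge adapt with their own parameters. To answer this, we prove a small phase theorem for directed diffusive networks with scalar coupling. It uses only the number of nodes and bounds on the phases of the node and edge responses, and it is sharp for these data.

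For the directed adaptive Kuramoto model we determine the largest angle that works for all connected networks of $N$ oscillators. It equals $\pi/4$ for $N=3$, is smaller for all larger $N$, and is asymptotic to $(6\sqrt3\,\pi)^{1/2}N^{-3/4}$. For trees, and for all-to-all networks of at least $40$ oscillators, we also determine, up to cases of equality, which individual phase configurations are stable for all parameters.
\end{abstract}

\maketitle

\textbf{
Models of adaptive networks often give each connection a single weight that both of its ends share. In systems such as neural circuits, the two directions of a connection are separate objects that learn and forget at their own pace. We show that this changes which states are safely stable. The delay or advance with which an edge responds is harmless in small amounts in an undirected network, but in a directed one it can accumulate over many edges. By looking at the polygon spanned by an oscillatory mode in the complex plane, we find exactly how much can accumulate in the worst case. For Hebbian phase oscillators this gives an explicit safe range of phase differences, which shrinks as the network grows.
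}

\section{Introduction}

In an adaptive network, the couplings are dynamical variables that respond to the nodes they connect \cite{gross,berner}. A standard example is the Kuramoto model with Hebbian edges \cite{do,ha},
\begin{align}
\label{eq:model x}
\dot x_n&=\psi_n-\sum_{m\sim n}A_{nm}\sin(x_n-x_m),\\
\label{eq:model A}
\dot A_{nm}&=\mu_{nm}\cos(x_n-x_m)-c_{nm}A_{nm},
\end{align}
with learning rates $\mu_{nm}>0$ and decay rates $c_{nm}>0$. The sum runs over the neighbors of $n$ in a connected graph.

If weights and rates are symmetric in $n$ and $m$, the phase-locked states are well understood. Do et al.\ \cite{do} showed that a stable state needs a spanning tree on which the phase differences are below $\pi/4$. Bronski et al.\ \cite{bronski} reduced the case of uniform rates to the classical Kuramoto model, and Gushchin et al.\ \cite{gushchin} used the gradient structure to treat more general couplings. Kastendiek et al.\ \cite{kastendiek} wrote adaptive networks as feedback loops and applied the small phase theorem \cite{chen,zhao}. They took $\mu_{nm}=1$, let the decay rate differ from edge to edge, and proved stability whenever all neighboring phases differ by less than $\pi/4$. This angle depends on neither the rates nor the network.

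We ask what happens if the rates may also differ from direction to direction, so that $A_{nm}$ and $A_{mn}$ are separate variables. In the classical Kuramoto model the analogous step costs nothing: phase differences below $\pi/2$ give stability for all positive weights, symmetric or not. One might therefore expect $\pi/4$ to survive. We will see that it fails from four oscillators on.

The existing phase theory for directed networks does not decide this question. Dmitriev and Dynkin \cite{dmitriev} found the sector that contains the eigenvalues of all directed Laplacians with $N$ nodes and nonnegative weights; see also Ref.~\onlinecite{agaev}. Wang et al.\ \cite{wang1,wang2} assigned an essential phase to such a Laplacian and used it to synchronize heterogeneous agents. Adaptive edges, however, have complex weights whose phases differ within a row. Kastendiek, Niehues and Hellmann \cite{unified} recently treated such edges. They observed that the numerical range of an unbalanced Laplacian surrounds the origin, which blocks an edge-wise analysis by matrix phases. They then derived sufficient conditions that limit the size of the asymmetry relative to the undirected part of the coupling.

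In this work we replace the numerical range by the convex hull of a null vector. The use of this polygon goes back to Dmitriev and Dynkin. The new element is the treatment of its nearly flat corners, at which complex weights escape their argument. The result is a small phase theorem for directed networks with scalar coupling (Theorem~\ref{thm:main}). It places no restriction on the topology, the gains or the asymmetry of the gains, and it comes with a converse.

For \eqref{eq:model x}--\eqref{eq:model A}, it yields the optimal replacement of $\pi/4$ for every $N$ (Theorem~\ref{thm:angle}). We further obtain criteria for individual phase configurations that are exact up to cases of equality, on complete graphs with $N\ge40$ (Theorem~\ref{thm:complete}) and on trees (Theorem~\ref{thm:tree}). All our unstable examples have $\mu_{nm}=1$. They differ from the model of Ref.~\onlinecite{kastendiek} only in that the two directions of an edge have different decay rates.

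Section~\ref{sec:sketch} explains the mechanism informally. Section~\ref{sec:feedback} sets up the feedback description, Sec.~\ref{sec:main} proves the small phase theorem, and Sec.~\ref{sec:kuramoto} applies it. Matrices are set in bold capitals and vectors in bold lower case.

\section{Accumulation of phase: High-level sketch}
\label{sec:sketch}

This section is heuristic and is not used in the proofs.

At a fixed frequency, an adaptive edge acts as a complex weight. A Hebbian edge across a small phase difference $\Delta$ has a phase \emph{lead} of up to $\theta\approx\Delta^2/2$. By itself, a lead does no harm.

Now let node $0$ be driven by node $1$ with weight $F$. Let node $1$ be driven by node $2$ with weight $F$, and by node $0$ with a much larger weight $B$. Then $x_1-x_0\approx(F/B)(x_2-x_0)$, so node $0$ feels node $2$ through the weight $F^2/B$. Because $B$ is in the denominator, its lead has become a lag. With $k$ intermediate nodes, the lag can reach $k\theta$.

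An oscillator that follows its input through a weight with lag $k\theta$ can amplify that input by a factor of up to $1/\cos k\theta$. This allows two kinds of instability. At $k\theta=\pi/2$ the chain oscillates on its own. Alternatively, its output can be returned to its input through a ring of $M$ oscillators, each of which shifts the signal by about $2\pi/M$. The ring attenuates by $\cos^M(2\pi/M)\approx1-2\pi^2/M$, so $k\theta\approx2\pi/\sqrt M$ is enough. For $k+M=N$ the best split is $M\approx N/3$, which gives $\theta\sim N^{-3/2}$ and $\Delta\sim N^{-3/4}$.

The main task is to prove that no other network does worse than these two.

\section{Directed adaptive networks as feedback systems}
\label{sec:feedback}

We use the directed form \cite{unified} of the feedback description of Ref.~\onlinecite{kastendiek}. There are $N\ge2$ nodes. Nodes and edges may have any finite number of internal states, but each node communicates through one scalar output. After linearization and Laplace transformation, the outputs satisfy
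\begin{align}
x_n=H_n(s)\sum_{m\ne n}T_{nm}(s)\,(x_m-x_n).
\end{align}
The node responses $H_n$ are real-rational and strictly proper. The edge responses $T_{nm}$ are real-rational and proper, and vanish unless $(n,m)$ is an arc of the network. No relation between $T_{nm}$ and $T_{mn}$ is assumed.

For complex weights $\bm Z=(z_{nm})_{n\neq m}$, define the Laplacian $\bm L(\bm Z)$ by
\begin{align}
(\bm L(\bm Z)\bm x)_n=\sum_{m\ne n}z_{nm}(x_n-x_m).
\end{align}
The \emph{loop weights} of the network are $z_{nm}(s)=H_n(s)T_{nm}(s)$. The characteristic polynomial of the Jacobian is $\det(\bm I+\bm L(\bm Z(s)))$ times that of the isolated nodes and edges.

We assume that the isolated edges are exponentially stable, and that one of the following holds.
\begin{itemize}
\item[(S)] The isolated nodes are exponentially stable.
\item[(O)] Each isolated node has a simple eigenvalue $0$, which is a pole of $H_n$ with positive residue, and its other eigenvalues have negative real part. The network is strongly connected, and $T_{nm}(0)>0$ on all arcs.
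\end{itemize}
The network is called \emph{stable} if all eigenvalues of its Jacobian have negative real part, apart from one simple zero in case (O).

\begin{lem}[Continuation]
\label{lem:continuation}
Suppose that $\bm I+\bm L(\tau\bm Z(i\omega))$ is invertible for all $\tau\in(0,1]$ and $\omega>0$, and in case (S) also for $\omega=0$. Then the network is stable.
\end{lem}

\begin{proof}
Multiply all edge responses by $\tau$. The eigenvalues are continuous in $\tau$. In case (S) they start in the open left half-plane at $\tau=0$ and never meet the imaginary axis.

In case (O), the characteristic polynomial is $q(s)\det(s\bm I+\tau\bm W(s))$, where $q$ has only stable roots and $\bm W(s)=\bm L(s\bm Z(s))$. The matrix $\bm W(0)$ is the Laplacian of a strongly connected graph with positive weights. It has a simple eigenvalue zero, and its other eigenvalues have positive real part. Since $\det\bm W(s)\equiv0$, the root $s=0$ is simple for every $\tau>0$. Substituting $s=\tau\sigma$ shows that, for small $\tau$, the other $N-1$ roots near zero have negative real part. The remaining roots are close to those of $q$. As $\tau$ grows, none of these roots can reach the imaginary axis.
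\end{proof}

\section{Stability of directed adaptive networks}
\label{sec:main}

Let $0\le a,b<\pi$ and $0\le\theta_n\le a+b$. We say that $\bm Z$ has \emph{phase data} $(a,b,\theta_1,\dots,\theta_N)$ if, for each $n$, the phases of the nonzero weights in row $n$ lie in a subinterval of $[-a,b]$ of length $\theta_n$. Thus $a$ bounds the lag, $b$ bounds the lead, and $\theta_n$ bounds the spread among the edges that drive node $n$. For loop weights, the spread does not depend on $H_n$. Put
\begin{align}
\alpha=\max(a,b),\qquad \Theta_k=\text{sum of the $k$ largest }\theta_n .
\end{align}
For an integer $M\ge2$ and $\Theta\ge0$, let $\eta=(2\pi-\Theta)/M$ and
\begin{align}
\label{eq:G}
G_M(\alpha,\Theta)=\frac{\sin(\alpha+\Theta)\,\sin^{M-1}\alpha}{\sin^M(\alpha-\eta)}
\end{align}
if $\eta<\alpha$, and $G_M(\alpha,\Theta)=\infty$ otherwise. We use this only for $\alpha+\Theta\le\pi$.

We first collect what we need about null vectors and about the extremal networks, and then state the theorem.

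\subsection{The polygon of a null vector}

Suppose that $a+b<\pi$ and that $\bm x\ne0$ is in the kernel of $\bm I+\bm L(\bm Z)$, that is,
\begin{align}
\label{eq:null}
x_n=\sum_m z_{nm}(x_m-x_n).
\end{align}
The $x_n$ are not all equal, so their convex hull $P\subset\mathbb C$ is a polygon or a segment. List its vertices $p_j$ counterclockwise, and for each vertex fix one node $n$ with $x_n=p_j$.

\paragraph{Support function and exterior angles:}
The maximum in $h(\nu)=\max_{p\in P}\Re(e^{-i\nu}p)$ is attained at $p_j$ for $\nu$ in an interval $[\nu_{j-1},\nu_j]$. The exterior angles $\kappa_j=\nu_j-\nu_{j-1}$ lie in $(0,\pi]$ and sum to $2\pi$. Every $p\in P$ other than $p_j$ satisfies
\begin{align}
\label{eq:cone}
\arg(p-p_j)\in\left[\nu_j+\tfrac\pi2,\ \nu_{j-1}+\tfrac{3\pi}2\right]\pmod{2\pi}.
\end{align}

\paragraph{The tilt never jumps down:}
For $\nu\in[\nu_{j-1},\nu_j]$ with $h(\nu)>0$, define the \emph{tilt} $u(\nu)=\arg(e^{-i\nu}p_j)\in(-\pi/2,\pi/2)$. At the endpoints we use the one-sided values. Within each interval,
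\begin{align}
\label{eq:tilt}
u'=-1,\qquad (\log h)'=\tan u .
\end{align}
At $\nu_j$ the tilt jumps upward, because $p_{j+1}-p_j$ is a positive multiple of $ie^{i\nu_j}$.

\paragraph{Critical vertices:}
A vertex is \emph{critical} if, somewhere on its interval, the tilt is defined and lies in the band
\begin{align}
\mathcal B=\left(b-\tfrac\pi2,\ \tfrac\pi2-a\right).
\end{align}

\begin{lem}[Critical vertices are nearly flat]
\label{lem:flat}
If $p_j=x_n$ is critical, then $\kappa_j\le\theta_n$.
\end{lem}

\begin{proof}
Suppose $\kappa_j>\theta_n$. By \eqref{eq:cone}, the terms on the right of \eqref{eq:null} lie in one sector of opening $\pi-\kappa_j+\theta_n<\pi$, whose directions belong to $[\nu_j+\pi/2-a,\ \nu_{j-1}+3\pi/2+b]$. This sector is convex, so it contains $x_n$. A critical vertex is nonzero. Hence for all $\nu\in[\nu_{j-1},\nu_j]$, the argument of $e^{-i\nu}x_n$ lies in $[\pi/2-a,\ 3\pi/2+b]$ modulo $2\pi$. This is the complement of $\mathcal B$.
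\end{proof}

\begin{lem}[Closing the polygon]
\label{lem:polygon}
Suppose that at most $M$ vertices are not critical, and that the exterior angles of the critical vertices sum to at most $\Theta$, where $a+b+\Theta<\pi$. Then $G_M(\alpha,\Theta)\le1$.
\end{lem}

\begin{proof}
The tilt has slope $-1$ and no downward jumps. To descend through all of $\mathcal B$, it must lie in $\mathcal B$ on a set of measure at least $\pi-a-b>\Theta$. This is impossible, since that set is covered by the intervals of the critical vertices.

It follows that $h>0$ everywhere. Indeed, $h$ is positive somewhere. If a maximal interval of positivity had endpoints, the tilt would tend to $\pi/2$ at its left end and to $-\pi/2$ at its right end.

On each noncritical vertex the tilt stays on one side of $\mathcal B$. By periodicity, the side is the same for all of them. Reflecting $P$ in the real axis and exchanging $a$ and $b$ if necessary, we may assume it is the upper side. A noncritical vertex then satisfies
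\begin{align}
u(\nu_j-t)\ge\tfrac\pi2-\alpha+t\qquad(0\le t\le\kappa_j),
\end{align}
and in particular $\kappa_j<\alpha$.

Now go around $P$ once, starting at the end of a noncritical vertex. On a critical vertex we have $u\ge\pi/2-\alpha-t$, where $t$ is the total angle spent on critical vertices so far. Let $\Theta'\le\Theta$ be the final value of $t$. Integrating \eqref{eq:tilt} over a period gives
\begin{align}
0\ge\sum_{j\text{ noncritical}}\int_0^{\kappa_j}\cot(\alpha-t)\,dt+\int_0^{\Theta'}\cot(\alpha+t)\,dt .
\end{align}
The first integral is convex in $\kappa_j$. We pad the sum with zero angles to $M$ terms and apply Jensen's inequality:
\begin{align}
0\ge M\int_0^{(2\pi-\Theta')/M}\cot(\alpha-t)\,dt+\int_0^{\Theta'}\cot(\alpha+t)\,dt ,
\end{align}
where $(2\pi-\Theta')/M<\alpha$. The right side decreases in $\Theta'$, because $\cot$ decreases on $(0,\pi)$. At $\Theta'=\Theta$ it equals $\log G_M(\alpha,\Theta)$.
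\end{proof}

\subsection{Chains and rings}

The next lemma makes the chain of Sec.~\ref{sec:sketch} precise. It is proved in Appendix~\ref{app:chain}. For positive weights, the accumulation of ratios along a chain is familiar from the perturbation theory of Markov chains \cite{ocinneide}.

\begin{lem}[A chain acts as one arc]
\label{lem:chain}
Let $v_0,\dots,v_{k+1}$ be distinct nodes, and let $0\le r(j)<j$ for $1\le j\le k$. Suppose that the only nonzero weights in rows $v_0,\dots,v_k$ are
\begin{align}
z_{v_jv_{j+1}}&=\epsilon^{-k}F_j&&(0\le j\le k),\\
z_{v_jv_{r(j)}}&=\epsilon^{-k-1}B_j&&(1\le j\le k),
\end{align}
and that the other rows vanish in columns $v_1,\dots,v_k$. Let $\hat{\bm Z}$ be obtained by deleting $v_1,\dots,v_k$ and giving the arc $(v_0,v_{k+1})$ the weight
\begin{align}
\label{eq:zeta}
\zeta=F_0\prod_{j=1}^k\frac{F_j}{B_j}.
\end{align}
Then, as $\epsilon\to0$,
\begin{align}
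\epsilon^{k(k+1)}\det(\bm I+\bm L(\bm Z))\to B_1\cdots B_k\,\det(\bm I+\bm L(\hat{\bm Z})),
\end{align}
locally uniformly in the $F_j$, the $B_j\ne0$ and the other weights.
\end{lem}

A directed ring of $M$ nodes, with one weight $\zeta$ and $M-1$ weights $z$, has determinant
\begin{align}
\label{eq:ring}
(1+\zeta)(1+z)^{M-1}-\zeta z^{M-1}.
\end{align}
Its zeros are found by the same triangle computation that gives the secant condition for cyclic feedback systems \cite{thron}.

\begin{lem}[Singular rings]
\label{lem:ring}
If $\Theta\ge0$, $\alpha+\Theta<\pi$ and $G_M(\alpha,\Theta)<1$, then \eqref{eq:ring} vanishes for some $\zeta$ of phase $-\alpha-\Theta$ and some $z$ of phase $-\alpha$.
\end{lem}

\begin{proof}
We need $(1+1/\zeta)(1+1/z)^{M-1}=1$. As $|z|$ varies, $1+1/z$ takes every argument $\eta_1\in(0,\alpha)$, with modulus $\sin\alpha/\sin(\alpha-\eta_1)$. Likewise $1+1/\zeta$ takes every argument $\eta_0\in(0,\alpha+\Theta)$, with modulus $\sin(\alpha+\Theta)/\sin(\alpha+\Theta-\eta_0)$.

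Keep $\eta_0+(M-1)\eta_1=2\pi$, so that the product is positive. For $\eta_1=\eta$ and $\eta_0=\eta+\Theta$, it equals $G_M(\alpha,\Theta)<1$. As $\eta_0$ increases to $\alpha+\Theta$, the angle $\eta_1$ decreases but stays positive, and the product tends to infinity. So it takes the value $1$.
\end{proof}

\subsection{Small phase and small gain for directed networks}

\begin{theorem}[Small Phase Theorem for Directed Networks]
\label{thm:main}
The matrix $\bm I+\bm L(\bm Z)$ is invertible for every $\bm Z$ with phase data $(a,b,\theta_1,\dots,\theta_N)$ if
\begin{align}
\label{eq:chain condition}
a+b+\Theta_{N-2}&<\pi,\\
\label{eq:ring condition}
G_{N-k}(\alpha,\Theta_k)&>1\qquad(0\le k\le N-2).
\end{align}
Conversely, if one of these inequalities is strictly reversed, then $\bm I+\bm L(\bm Z)$ is singular for some $\bm Z$ with these phase data.
\end{theorem}

\textit{Remark:} If all $\theta_n$ vanish, \eqref{eq:ring condition} reduces to $\alpha<\pi/2+\pi/N$, the bound of Dmitriev and Dynkin \cite{dmitriev}. In the undirected theorem of Ref.~\onlinecite{kastendiek}, the spread of the edge phases is counted once. In \eqref{eq:chain condition} it is counted at all but two nodes, and the converse shows that this is unavoidable.

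\begin{proof}
Assume \eqref{eq:chain condition}, \eqref{eq:ring condition}, and suppose that there is a null vector. Let $k$ be the number of critical vertices of its polygon. By Lemma~\ref{lem:flat}, their exterior angles sum to at most $\Theta_k$.

Suppose $k\ge N-1$. Omit one vertex, namely the noncritical one if there is one. The others are critical, there are at most $N-1$ of them, and their angles sum to at least $\pi$. But $\Theta_{N-1}\le\Theta_{N-2}+a+b<\pi$. Hence $k\le N-2$. Lemma~\ref{lem:polygon} now gives $G_{N-k}(\alpha,\Theta_k)\le1$, a contradiction.

For the converse we may assume $a\ge b$, by complex conjugation. Then $a>0$, since both conditions hold if $a=b=0$. We apply Lemma~\ref{lem:chain} with $r(j)=j-1$, taking as $v_1,\dots,v_k$ the nodes with the largest spreads. Every $\zeta$ with phase in $(-a-\Theta_k,0)$ has the form \eqref{eq:zeta} with
\begin{align}
\arg F_0\in(-a,0),\qquad \arg F_j=-a,\qquad \arg B_j\in[-a,-a+\theta_{v_j}]
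\end{align}
for $j\ge1$. We choose a singular reduced network as follows.
\begin{itemize}
\item Let \eqref{eq:chain condition} be strictly reversed, and take $k=N-2$. Two nodes remain, with weights $\zeta$ and $z$ and determinant $1+\zeta+z$. If $a+\Theta_k>\pi$, take $\zeta=-1$ and $z=0$. Otherwise choose $\beta$ with $\pi-b<\beta<a+\Theta_k$. Then $0<\pi-\beta<b$, so some $z$ of phase $b$ has $\arg(1+z)=\pi-\beta$. Take $\zeta=-1-z$, which has phase $-\beta$.
\item Otherwise $a+\Theta_k\le\pi$ and $G_{N-k}(a,\Theta_k)<1$ for some $k$. Apply Lemma~\ref{lem:ring} with $M=N-k$, $\Theta=\Theta_k$ and an angle slightly smaller than $a$.
\end{itemize}
In each case the reduced determinant is affine in $F_0$ and is nonzero at $F_0=0$. By Lemma~\ref{lem:chain} and Hurwitz's theorem, for small $\epsilon$ the full determinant vanishes at a nearby value of $F_0$. The phase of this value is still in $(-a,0)$.
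\end{proof}

As in Refs.~\onlinecite{zhao,kastendiek}, a gain condition can take over at high frequencies.

\begin{pro}[Mixed Gain-Phase Theorem for Directed Networks]
\label{pro:mixed}
Consider a network as in Sec.~\ref{sec:feedback}, and let $\omega_c\in(0,\infty]$. The network is stable if\\
i) for each $\omega\in(0,\omega_c)$, and in case (S) also for $\omega=0$, the weights $\bm Z(i\omega)$ have phase data satisfying \eqref{eq:chain condition} and \eqref{eq:ring condition}, and\\
ii) for each $\omega\ge\omega_c$ and each $n$, $2\sum_m|z_{nm}(i\omega)|<1$.
\end{pro}

\begin{proof}
Both conditions are preserved when $\bm Z$ is multiplied by $\tau\in(0,1]$. The first gives invertibility by Theorem~\ref{thm:main}. The second says that all absolute row sums of $\bm L$ are below $1$, which also gives invertibility. Apply Lemma~\ref{lem:continuation}.
\end{proof}

\section{Stability of the directed adaptive Kuramoto model}
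\label{sec:kuramoto}

We return to \eqref{eq:model x}--\eqref{eq:model A} on a connected graph, with two independent arcs on each edge. For any rates, any phase configuration $\bm x^\circ$ is a locked state for suitable natural frequencies, with $A_{nm}^\circ=\mu_{nm}\cos(x_n^\circ-x_m^\circ)/c_{nm}$. The natural frequencies do not enter the Jacobian.

We call $\bm x^\circ$ \emph{unconditionally stable} if this locked state is stable for all positive $\mu_{nm}$ and $c_{nm}$. These are the configurations whose stability can be read off from the phases alone. We call $\bm x^\circ$ \emph{destabilizable} if, for $\mu_{nm}=1$ and some positive $c_{nm}$, the Jacobian has an eigenvalue with positive real part.

\subsection{The phase of a Hebbian edge}

Let $\Delta_{nm}$ be the distance of $x_n^\circ-x_m^\circ$ from $\pi\mathbb Z$. Linearizing as in Ref.~\onlinecite{kastendiek} gives $H_n=1/s$ and
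\begin{align}
\label{eq:T}
T_{nm}(s)=\frac{\mu_{nm}}{c_{nm}}\,\frac{s\cos^2\Delta_{nm}+c_{nm}\cos2\Delta_{nm}}{s+c_{nm}} .
\end{align}
As $c_{nm}\to\infty$ with $\mu_{nm}=1$, this tends to zero uniformly on the right half-plane. By Hurwitz's theorem, we may therefore delete arcs when constructing an instability. In particular, $\bm x^\circ$ is destabilizable if $\Delta_{nm}>\pi/4$ on some edge: with only that arc left, the determinant $1+T_{nm}(s)/s$ has a positive zero.

From now on let $\Delta_{nm}<\pi/4$ on all edges, so that (O) holds. The second fraction in \eqref{eq:T} maps the closed first quadrant into the upper half of the disk with diameter $[\cos2\Delta_{nm},\cos^2\Delta_{nm}]$. The positive imaginary axis traces out the semicircle. Hence $0\le\arg T_{nm}(s)\le\theta_{nm}$ on that quadrant, where $\theta_{nm}=\theta(\Delta_{nm})$ and
\begin{align}
\label{eq:theta}
\theta(\Delta)=\arcsin\frac{\sin^2\Delta}{2-3\sin^2\Delta}.
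\end{align}
At any given frequency $\omega>0$, the upper bound is attained for a suitable $c_{nm}$. The function $\theta$ increases from $0$ to $\pi/2$ on $[0,\pi/4]$.

The loop weights $T_{nm}(i\omega)/(i\omega)$ thus have phase data
\begin{align}
\label{eq:data}
a=\tfrac\pi2,\qquad b=0,\qquad\theta_n=\max_{m\sim n}\theta_{nm}.
\end{align}
Put $\Phi_2=\Phi_3=\pi/2$. For $M\ge4$, let $\Phi_M$ be the solution in $(0,\pi/2)$ of
\begin{align}
\label{eq:Phi}
\cos\Phi_M=\cos^M\frac{2\pi-\Phi_M}{M}.
\end{align}
It exists and is unique, since the left side falls from $1$ to $0$ while the right side increases within $[0,1)$. For $0\le\Theta<\pi/2$, the inequality $G_M(\pi/2,\Theta)>1$ is equivalent to $\Theta<\Phi_M$.

\begin{pro}
\label{pro:kuramoto}
Let $\Delta_{nm}<\pi/4$ on all edges.\\
i) If $\Theta_k<\Phi_{N-k}$ for $1\le k\le N-2$, then $\bm x^\circ$ is unconditionally stable.\\
ii) Let $v_0,\dots,v_{k+1}$ be a path. For $1\le j\le k$, let $v_{r(j)}$ with $r(j)<j$ be a neighbor of $v_j$, and put $\Theta=\sum_{j=1}^k\theta_{v_jv_{r(j)}}$. Then $\bm x^\circ$ is destabilizable if $\Theta>\pi/2$. It is also destabilizable if the path lies on a cycle of $k+M$ nodes and $\Theta>\Phi_M$.
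\end{pro}

\begin{proof}
Part i) is Proposition~\ref{pro:mixed} with $\omega_c=\infty$ and the data \eqref{eq:data}.

For ii), let $t_j$ be the function \eqref{eq:T} for the arc $(v_j,v_{r(j)})$, with learning rate $1$ and a decay rate $C_j$ such that $\arg t_j(i)=\theta_{v_jv_{r(j)}}$. For $0\le\beta\le\pi/2$, put $S(\beta)=\sum_j\arg t_j(e^{i\beta})$. This function is continuous, lies in $[0,\Theta]$, and has $S(0)=0$ and $S(\pi/2)=\Theta$. For $K,K'>0$, consider
\begin{align}
\zeta(\sigma)=\frac{K}{\sigma\prod_jt_j(\sigma)},\qquad z(\sigma)=\frac{K'}{\sigma}.
\end{align}
At $\sigma=e^{i\beta}$ their phases are $-\beta-S(\beta)$ and $-\beta$, and their moduli are at our disposal.

If $\Theta>\pi/2$, there is $\beta<\pi/2$ with $\beta+S(\beta)=\pi$. We choose $K$ such that $1+\zeta(e^{i\beta})=0$, and take the reduced network with the single weight $\zeta$. If $\Phi_M<\Theta\le\pi/2$, then $G_M(\pi/2,\Theta)<1$. For $\beta$ slightly below $\pi/2$ we have $\beta+S(\beta)<\pi$ and $G_M(\beta,S(\beta))<1$. Lemma~\ref{lem:ring} gives $K$ and $K'$ for which the ring is singular at $e^{i\beta}$. In both cases the reduced determinant is a rational function of $\sigma$ that tends to $1$ at infinity and has a zero with $\Re\sigma>0$.

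It remains to realize these weights by decay rates. Let $\rho=\epsilon^{(k+1)/2}$ and $s=\rho\sigma$. On the arc $(v_j,v_{r(j)})$ take $c=\rho C_j$. Its loop weight is then $\epsilon^{-k-1}t_j(\sigma)/\sigma$. On any other arc, $c=\cos(2\Delta)/(\rho W)$ gives the loop weight
\begin{align}
\frac W\sigma\left(1+O(\rho^2W)\right),
\end{align}
locally uniformly in $\sigma$. Take $W=\epsilon^{-k}K$ on $(v_0,v_1)$ and $W=\epsilon^{-k}$ on $(v_j,v_{j+1})$ for $1\le j\le k$. In the second case take $W=K'$ on the remaining forward arcs of the cycle. Delete all other arcs.

On all these arcs $\rho^2W\to0$. So Lemma~\ref{lem:chain} applies, with effective weight $\zeta(\sigma)$. By Hurwitz's theorem, for small $\epsilon$ the full determinant has a zero with $\Re\sigma>0$.
\end{proof}

\subsection{The optimal angle}

For $N\ge3$, define $\vartheta_N$ and $\delta_N\in(0,\pi/4]$ by
\begin{align}
\label{eq:delta}
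\vartheta_N=\min_{1\le k\le N-2}\frac{\Phi_{N-k}}{k},\qquad
\sin^2\delta_N=\frac{2\sin\vartheta_N}{1+3\sin\vartheta_N}.
\end{align}
The second equation says that $\theta(\delta_N)=\vartheta_N$.

\begin{theorem}[Optimal Angle]
\label{thm:angle}
On every connected graph with $N\ge3$ nodes, a configuration with $\Delta_{nm}<\delta_N$ on all edges is unconditionally stable. If the graph has a Hamiltonian cycle and $\delta>\delta_N$, some configuration with all phases in $[0,\delta]$ is destabilizable. We have $\delta_3=\pi/4$, $\delta_N<\pi/4$ for $N\ge4$, and
\begin{align}
\delta_N\sim\left(6\sqrt3\,\pi\right)^{1/2}N^{-3/4}\qquad(N\to\infty).
\end{align}
\end{theorem}

\begin{proof}
If all $\Delta_{nm}<\delta_N$, then $\Theta_k<k\vartheta_N\le\Phi_{N-k}$, and Proposition~\ref{pro:kuramoto} i) applies. Moreover $\vartheta_3=\pi/2$ and $\vartheta_N\le\pi/(2N-4)$, which gives the comparison with $\pi/4$.

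For $N=3$, the converse follows by giving one edge a phase difference slightly above $\pi/4$. For $N\ge4$ we may assume $\delta<\pi/4$. Let $k$ attain the minimum in \eqref{eq:delta}, and let $v_0,\dots,v_{N-1}$ be the Hamiltonian cycle. Give $v_0,\dots,v_k$ the phases $0,\delta,0,\delta,\dots$, and give the other nodes the phase $0$. With $r(j)=j-1$ we have $\Theta=k\theta(\delta)>\Phi_{N-k}$, and Proposition~\ref{pro:kuramoto} ii) applies.

For the asymptotics, \eqref{eq:Phi} gives $\cos\Phi_M\ge\cos^M(2\pi/M)\to1$, so $\Phi_M\to0$. Taking logarithms in \eqref{eq:Phi} then gives $\Phi_M\sim2\pi/\sqrt M$. The choice $M=N-k=\lfloor N/3\rfloor$ shows that $\vartheta_N=O(N^{-3/2})$. Hence the minimizing $M$ has $\Phi_M=O(N^{-1/2})$ and tends to infinity. Since $\max_M\sqrt M\,(N-M)\sim2(N/3)^{3/2}$, we obtain $\vartheta_N\sim3\sqrt3\,\pi N^{-3/2}$. Finally $\delta_N^2\sim2\vartheta_N$.
\end{proof}

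Evaluating \eqref{eq:delta} gives $\delta_4\approx42^\circ$, $\delta_{10}\approx30^\circ$, $\delta_{100}\approx9^\circ$ and $\delta_{1000}\approx1.8^\circ$. The ring and the complete graph have the same optimal angle.

\subsection{All-to-all coupling}

On the complete graph we can decide individual configurations. Shifting a phase by $\pi$ does not change \eqref{eq:T}. If all $\Delta_{nm}<\pi/4$, we can shift all phases to within $\pi/4$ of one of them. Then $|x^\circ_n-x^\circ_m|=\Delta_{nm}$ for all pairs, so the phases span an interval of length $d<\pi/4$.

Number the nodes so that $\theta_1\ge\dots\ge\theta_N$, with nodes $1$ and $2$ at the two ends of this interval. Then $\theta_1=\theta_2=\theta(d)$, and both values come from the same edge. It turns out that this edge should be counted only once. Put
\begin{align}
\Theta_k^*=\theta_2+\dots+\theta_{k+1}.
\end{align}

\begin{theorem}[All-to-all Coupling]
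\label{thm:complete}
Consider the complete graph with $N\ge3$ and $d<\pi/4$.\\
i) If $\Theta_k^*>\Phi_{N-k}$ for some $1\le k\le N-2$, then $\bm x^\circ$ is destabilizable.\\
ii) Let $N\ge40$ or $d\le\pi/6$. If $\Theta_k^*<\Phi_{N-k}$ for all $1\le k\le N-2$, then $\bm x^\circ$ is unconditionally stable.
\end{theorem}

\textit{Remark:} For $N<40$ and $d>\pi/6$, Proposition~\ref{pro:kuramoto} i) still gives ii) with $\Theta_k$ in place of $\Theta_k^*$.

\begin{proof}
i) For every $n\ge2$, the maximum defining $\theta_n$ is attained at a node $m\in\{1,2\}$ with $m<n$. Apply Proposition~\ref{pro:kuramoto} ii) with $v_j=j+1$, with these nodes as $v_{r(j)}$, and with the cycle $1,2,\dots,N$.

ii) For $d=0$ this is Proposition~\ref{pro:kuramoto} i), so let $d>0$. Every phase is at least $d/2$ away from one end of the interval, so $\theta_n\ge\theta'\coloneqq\theta(d/2)$. The hypothesis for $k=N-2$ gives
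\begin{align}
\label{eq:budget}
\theta_1+(N-3)\theta'\le\Theta^*_{N-2}<\pi/2 .
\end{align}
Since $\theta(\pi/6)>0.2$ and $\theta(\pi/12)>0.0372$, this forces $d\le\pi/6$ if $N\ge40$. So in all cases $d\le\pi/6$ and $\sin\theta_1\le1/5$.

The ratio $\sin^2d/\sin^2(d/2)$ lies between $3$ and $4$. As $\theta$ is a convex function of $\sin^2\Delta$ that vanishes at zero, the lower bound gives $\theta_1\ge3\theta'$. Hence $N\theta'<\pi/2$ by \eqref{eq:budget}. The upper bound and \eqref{eq:theta} give $1/\sin\theta'\le4/\sin\theta_1+9$. Therefore
\begin{align}
\label{eq:bound1}
N\tan\theta_1&<\frac\pi2\,\frac{4+9\sin\theta_1}{\cos\theta_1}<2.96\,\pi,\\
\label{eq:bound2}
\sum_n\theta_n&<\frac\pi2+2\theta_1<0.63\,\pi .
\end{align}

The factor $\tau$ of Lemma~\ref{lem:continuation} can be absorbed into the learning rates. So it suffices to exclude a null vector at $s=i\omega$, $\omega>0$, for all rates. Suppose there is one, with $k$ critical vertices. By Lemma~\ref{lem:flat} and \eqref{eq:bound2}, their exterior angles sum to less than $\pi$. Thus at least two vertices are noncritical, and $k\le N-2$.

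By Lemma~\ref{lem:forest} in Appendix~\ref{app:forest}, the critical exterior angles sum to at most the sum of $\theta_{nm}$ over some forest with $k$ edges. Root the trees of this forest so that node $1$ is not a child, and assign each edge to its child. This bounds the sum by $\Theta_k^*$. Lemma~\ref{lem:polygon} gives $G_{N-k}(\pi/2,\Theta_k^*)\le1$. This contradicts $\Theta_k^*<\Phi_{N-k}$, which also holds for $k=0$.
\end{proof}

\subsection{Trees}

On a tree there are no rings, and only the first mechanism of Sec.~\ref{sec:sketch} remains. Let $\Theta_{\rm path}$ be the largest sum of $\theta_{nm}$ along a path, possibly a single node, that can be extended by one more edge.

\begin{theorem}[Trees]
\label{thm:tree}
Let the graph be a tree, with $\Delta_{nm}<\pi/4$ on all edges. Then $\bm x^\circ$ is unconditionally stable if $\Theta_{\rm path}<\pi/2$, and destabilizable if $\Theta_{\rm path}>\pi/2$.
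\end{theorem}

\begin{proof}
The second claim is Proposition~\ref{pro:kuramoto} ii) with $r(j)=j-1$.

For the first, we again exclude null vectors at $s=i\omega$, $\omega>0$. We use the usual detailed balance construction on a tree. There are numbers $w_n\ne0$ with $w_nT_{nm}=w_mT_{mn}\eqqcolon g_l$ on every edge $l=\{n,m\}$. Real arguments $\phi_n$ of $w_n$ and $\phi_l$ of $g_l$ can be chosen with
\begin{align}
\phi_l=\phi_n+\arg T_{nm}=\phi_m+\arg T_{mn}.
\end{align}
Thus $0\le\phi_l-\phi_n\le\theta_{nm}<\pi/2$ and $|\phi_n-\phi_m|\le\theta_{nm}$. Multiplying \eqref{eq:null} by $i\omega w_n\bar x_n$ and summing gives
\begin{align}
\label{eq:tree form}
\sum_ni\omega w_n|x_n|^2+\sum_{l=\{n,m\}}g_l|x_n-x_m|^2=0 .
\end{align}

Let $n$ be any node, and let $n'$ be the endpoint of an edge $l$ that is nearer to $n$. The path from $n$ to $n'$ extends by $l$, so $|\phi_n-\phi_{n'}|<\pi/2$. It follows that $\phi_n+\pi/2$ and $\phi_l$ differ by less than $\pi$. The arguments of two edges differ by less than $\pi$, as one sees by comparing their nearest endpoints. The arguments of two nodes differ by less than $\pi$, since every path becomes extendable when its last edge is removed. So all coefficients in \eqref{eq:tree form} lie in one open half-plane, and $\bm x=0$.
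\end{proof}

On a tree of diameter $D\ge2$, the optimal uniform angle $\delta$ therefore solves $(D-1)\theta(\delta)=\pi/2$. It is asymptotic to $(\pi/D)^{1/2}$. Closing a long path into a ring, by adding a single edge, changes the exponent from $1/2$ to $3/4$.

\section{Discussion}

Phase information and the number of nodes suffice to certify stability in directed networks with scalar coupling, even though the Laplacian need not be sectorial. The price of directedness is that the phase spreads at different nodes add up. Theorem~\ref{thm:main} gives this price exactly, and shows that the worst networks are a chain, and a chain closed by a ring.

For the adaptive Kuramoto model, the size independence of the angle $\pi/4$ thus rests on the symmetry of the edges. Without it, any fixed positive phase difference is too large for some sufficiently large network.

These are worst-case statements. Our unstable examples use widely separated decay rates, together with the natural frequencies that make the given configuration a locked state. When the asymmetry is known to be small, the conditions of Ref.~\onlinecite{unified} can certify states that no parameter-free condition can. The optimal angle under a bound on $c_{nm}/c_{mn}$ remains open. We also have no exact criterion for individual configurations on general graphs, and we have not removed the restriction in Theorem~\ref{thm:complete} ii). Finally, the polygon argument is planar, so matrix-valued edges will need a different idea.

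\appendix

\section{Proof of the chain lemma}
\label{app:chain}

For $k=0$ there is nothing to prove. For $1\le j\le k$, substitute $x_{v_j}=x_{v_0}+\epsilon^{k+1-j}\xi_j$ and multiply row $v_j$ of $\bm I+\bm L(\bm Z)$ by $\epsilon^j$. Each of the two operations multiplies the determinant by $\epsilon^{k(k+1)/2}$. Write $\xi_0=0$ and $\xi_{k+1}=x_{v_{k+1}}-x_{v_0}$. Row $v_0$ becomes $x_{v_0}-F_0\xi_1$, and row $v_j$ becomes
\begin{align}
\epsilon^jx_{v_j}+B_j\left(\xi_j-\epsilon^{j-r(j)}\xi_{r(j)}\right)+F_j\left(\epsilon\xi_j-\xi_{j+1}\right).
\end{align}
The other rows are unchanged. All entries are now polynomials in $\epsilon$ and the weights, so the determinant converges locally uniformly to its value at $\epsilon=0$.

At $\epsilon=0$, row $v_j$ is $B_j\xi_j-F_j\xi_{j+1}$. These rows form a triangular block in $\xi_1,\dots,\xi_k$ with determinant $B_1\cdots B_k$. Eliminating this block turns row $v_0$ into $x_{v_0}+\zeta(x_{v_0}-x_{v_{k+1}})$. Its Schur complement is therefore $\bm I+\bm L(\hat{\bm Z})$. \qed

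\section{Forest lemma}
\label{app:forest}

\begin{lem}
\label{lem:forest}
Consider the adaptive Kuramoto model with $\Delta_{nm}<\pi/4$ on all edges, and assume \eqref{eq:bound1} and \eqref{eq:bound2}, where $\theta_1=\max_n\theta_n$. Let $\bm x$ be a null vector at $s=i\omega$, $\omega>0$. Then each critical vertex $p_j=x_n$ has a neighbor $m(n)$ with $\kappa_j<\theta_{n\,m(n)}$, such that the edges $\{n,m(n)\}$ are distinct and form a forest.
\end{lem}

\begin{proof}
Here $\mathcal B=(-\pi/2,0)$, and \eqref{eq:null} reads
\begin{align}
i\omega x_n=\sum_mT_{nm}(x_m-x_n).
\end{align}
Let $p_j=x_n$ be critical, with $\arg x_n=\nu+u$ for some $\nu\in[\nu_{j-1},\nu_j]$ and $u\in\mathcal B$. By Lemma~\ref{lem:flat}, $\kappa_j<\pi/2$. So $\arg x_n-\nu_j\in(-\pi,0)$, and $\Re(e^{-i\nu_j}i\omega x_n)>0$. Hence some neighbor $m=m(n)$ satisfies
\begin{align}
\Re\left(e^{-i\nu_j}T_{nm}(x_m-x_n)\right)>0 .
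\end{align}
By \eqref{eq:cone}, we can take $\beta=\arg(x_m-x_n)$ in $[\nu_j-3\pi/2,\ \nu_{j-1}-\pi/2]$. The angle $\beta+\arg T_{nm}-\nu_j$ lies in $[-3\pi/2,0)$ and has positive cosine, so it exceeds $-\pi/2$. Therefore
\begin{align}
\label{eq:pointer}
\nu_j-\tfrac\pi2-\theta_{nm}<\beta\le\nu_{j-1}-\tfrac\pi2 ,
\end{align}
which gives $\kappa_j<\theta_{nm}$.

It remains to show that the map $n\mapsto m(n)$ has no cycle, including cycles of length two. By \eqref{eq:pointer}, the argument $\beta-\nu-u$ of $x_m/x_n-1$ lies in $(-\pi/2-\theta_{nm},0)$. This has two consequences. First, $x_m/x_n=R_ne^{-i\eta_n}$ with $R_n>0$ and $0<\eta_n<\pi$. Second, $\Re\big(e^{i\theta_{nm}}(x_m/x_n-1)\big)>0$, that is,
\begin{align}
R_n\cos(\eta_n-\theta_{nm})>\cos\theta_{nm}.
\end{align}
In particular $|\eta_n-\theta_{nm}|<\pi/2$. Using $t^2\le-2\log\cos t\le t\tan t$ for $|t|<\pi/2$, we get
\begin{align}
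\label{eq:step}
2\log R_n>(\eta_n-\theta_{nm})^2-\theta_{nm}\tan\theta_1 .
\end{align}
Along a cycle, the ratios $x_m/x_n$ multiply to $1$. So the $\log R_n$ sum to zero, and the $\eta_n$ sum to at least $2\pi$. Let $S$ be the sum of $\theta_{nm}$ along the cycle. By \eqref{eq:bound2}, $S<0.63\,\pi$. The cycle has at most $N$ nodes, so summing \eqref{eq:step} and applying the Cauchy--Schwarz inequality gives
\begin{align}
(2\pi-S)^2<NS\tan\theta_1 .
\end{align}
The left side exceeds $1.37^2\,\pi^2>1.87\,\pi^2$. By \eqref{eq:bound1}, the right side is below $2.96\cdot0.63\,\pi^2<1.87\,\pi^2$. This is a contradiction.
\end{proof}

\end{document}
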